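# ACCELERATED SOLUTION OF HIGHLY SMOOTH QUASICONVEX PROGRAMS AND THEIR DUAL PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

This paper considers a quasiconvex functional with $s\ge5$ bounded derivatives in a neighbourhood of a bounded closed convex set in Hilbert space. We show that it can be minimized on that set to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2-7/s}\log^2\varepsilon^{-1})$ first-order queries, whatever the dimension. At a critical point a query must supply a normal to the level set; for pseudoconvex functionals, values and gradients suffice. Under uniform analytic bounds the number of queries is $\varepsilon^{-1/2}$ up to logarithms, an exponent that is optimal even for convex quadratics. With only two bounded derivatives, order $\varepsilon^{-1}$ is necessary. The upper bounds extend to dual pairs whose Lagrange functional is quasiconcave–quasiconvex and has finitely many bounded multipliers.

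Gol'shtein [1] extended Lagrangian duality from convex to fractional-convex programs. When numerator and denominator are given separately, Dinkelbach's parametrization [2] lets one apply Nesterov's $O(\varepsilon^{-1/2})$ method [3]. For general smooth quasiconvex functionals, the best earlier dimension-free bound known to us is $O(\varepsilon^{-1})$, from normalized gradient steps [4–6]. Acceleration has been obtained by assuming the additional inequality of quasar-convexity [7–9]. Higher smoothness is known to speed up the search for stationary points [10]. Here it is used to reach the global minimum.

**1.** Let $H$ be a real Hilbert space, $G\subset H$ a nonempty closed convex set of diameter at most 1, and $\Omega=\{x:\operatorname{dist}(x,G)<1\}$. Let $f$ be **quasiconvex** on $\Omega$, meaning that all sets $\{f\le\tau\}$ are convex. Consider the problem

$$f(x)\to\inf,\qquad x\in G. \tag{1}$$

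We use the following conditions on $\Omega$:

$$f\in C^n,\qquad \|D^kf\|\le1\quad(1\le k\le n), \tag{2}$$

$$f\in C^s,\qquad \|D^sf\|\le s!\,A^s . \tag{3}$$

Other diameters and bounds reduce to these by rescaling. By weak compactness the infimum $v$ is attained at a point $x^*$. An **$\varepsilon$-solution** is a point $x\in G$ with $f(x)\le v+\varepsilon$. Throughout, $0<\varepsilon<1/2$, and $c,C$ denote positive absolute constants.

Quasiconvexity gives

$$f(x')\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x'-x\rangle\le0. \tag{4}$$

A **normal** at $x$ is a unit vector $b$ such that $\langle b,x'-x\rangle\le0$ whenever $f(x')<f(x)$. One always exists, by separation. A **query** at $x$ returns $f(x)$, $\nabla f(x)$ and a normal.

A nonzero gradient supplies a normal by (4). Thus, if all critical points are minimizers, this is the ordinary first-order oracle. Methods are deterministic and know $G$ and the smoothness bounds. We count queries only, and not auxiliary convex computations that do not involve $f$.

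**2.** The main result is the following.

**Theorem 1.** *Let $f$ be quasiconvex and satisfy (2) with $n=5$ and (3) with some $s\ge5$, $A\ge0$. Put*

$$w=\bigl[8s^2(1+A\varepsilon^{-1/s})\bigr]^{-1}. \tag{5}$$

*Then an $\varepsilon$-solution can be found with at most*

$$N(\varepsilon)=C\,w^{-7}\varepsilon^{-1/2}\log^2\frac1{w\varepsilon}$$

*queries, all at points of $G$.*

Three special cases follow.

- For fixed $s$ and $A$, the bound is $O(\varepsilon^{-1/2-7/s}\log^2\varepsilon^{-1})$.
- For polynomials of fixed degree, take $A=0$ to obtain $O(\varepsilon^{-1/2}\log^2\varepsilon^{-1})$.
- If (3) holds for all $s\ge5$ with one $A$, take $s$ of order $\log\varepsilon^{-1}$ to obtain $O(\varepsilon^{-1/2}\log^{16}\varepsilon^{-1})$.

**Theorem 2.** *If $f$ is quasiconvex and satisfies (2) with $n=3$, then $C\varepsilon^{-11/12}\log^2\varepsilon^{-1}$ queries suffice. For $n=2$, $C\varepsilon^{-1}\log\varepsilon^{-1}$ queries suffice.*

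**Theorem 3.** *Let $H$ be infinite-dimensional, $G$ a ball of diameter 1, and $n\ge2$. For all sufficiently small $\varepsilon$, every method needs at least $c_n\varepsilon^{-\max\{1/2,\,2/n\}}$ queries on some quasiconvex $f$ satisfying (2).*

The exponent $1/2$ in Theorem 3 is the classical lower bound for convex quadratics [11, 12]. These also satisfy (3), so Theorem 1 is sharp up to logarithms in the analytic and polynomial cases. The optimal exponent equals 1 for two derivatives, is less than 1 for three, and tends to $1/2$ as the number of derivatives grows. We do not determine it for any fixed $n\ge3$.

**3.** The upper bounds rest on an alternative: one short chord of a level set through $x^*$ forces a convexity-type inequality at every feasible point of comparable level. This resembles the theorem of Debreu and Koopmans [13] that additive separability forces convexity on all but one of the summands of a quasiconvex function. Here smoothness takes the place of separability.

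**Theorem 4.** *There are absolute constants $c_0,c\in(0,1)$ with the following property. Let $f$ be quasiconvex, let $0<\Delta\le1/4$, and suppose that one of the following holds:*

*(i) the hypotheses of Theorem 1 hold, $\Delta\ge\varepsilon/4$, $r=c_0w^{7/2}\Delta^{1/4}$ and $\gamma=cw^7$;*

*(ii) condition (2) holds with $n=3$, $r=c_0^2\Delta^{11/24}$ and $\gamma=c\Delta^{5/12}$.*

*Then at least one of the following statements is true:*

$$\min\{f(x^*+d),f(x^*-d)\}<v+\Delta\quad\text{for all }|d|\le r; \tag{6}$$

$$\langle\nabla f(y),y-x^*\rangle\ge\gamma\Delta\quad\text{for all }y\in G\text{ with }\Delta\le f(y)-v\le5\Delta. \tag{7}$$

In the proofs we take $v=0$. The methods will not use this normalization.

Suppose that (6) fails at $d=\rho e$, where $|e|=1$ and $0<\rho\le r$. Fix $y\in G$ with $\Delta\le f(y)\le5\Delta$, and put

$$U(z,t)=f\bigl(x^*+z(y-x^*)+te\bigr),\qquad 0\le z\le1,\quad |t|<1 .$$

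This function is quasiconvex, and its partial derivatives inherit the bounds on those of $f$. Moreover,

$$U(0,0)=0,\qquad 0\le U(z,0)\le5\Delta,\qquad U(0,\pm\rho)\ge\Delta .$$

Write

$$\kappa=U_{tt}(0,0),\qquad \kappa_1=U_{tt}(1,0),\qquad \alpha=U_t(1,0),\qquad D=U_z(1,0).$$

We must show that $D\ge\gamma\Delta$. The sum $U(0,\rho)+U(0,-\rho)$ is at most $\kappa\rho^2+\rho^4/12$ in case (i), and at most $\kappa\rho^2+\rho^3/3$ in case (ii). The remainder is at most $\Delta$ in both cases, so

$$\Delta\le\kappa\rho^2,\qquad 0<\kappa\le1. \tag{8}$$

The first lemma converts curvature at $y$ into a lower bound for $D$.

**Lemma 1.** *Suppose that $U_{tt}(0,t)\le2\kappa$ for $|t|\le\rho$. Then $D\ge|\alpha|\Delta/(\kappa\rho)$. If also $U_{tt}(1,t)\ge\sigma$ and $|U_{ztt}(1,t)|\le B$ for $|t|\le\rho$, where $0<\sigma\le B$, then*

$$D\ge\frac{\sigma^2\Delta}{16\kappa B}.$$

**Proof.** If $L$ is the linear interpolant of a $C^2$ function $g$ at points $t'<0<t''$, then for some $\xi$ between them

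$$g(0)=L(0)-\tfrac12g''(\xi)\,|t'|\,t''. \tag{9}$$

Choose $-\rho\le t_-<0<t_+\le\rho$ with $U(0,t_\pm)=\Delta$, and put $P=|t_-|t_+$. Formula (9) for $U(0,\cdot)$ gives $P\ge\Delta/\kappa$. By (4),

$$U_z(1,t)\ge(t_\pm-t)\,U_t(1,t)\qquad\text{whenever }U(1,t)\ge\Delta. \tag{10}$$

At $t=0$ this gives $D\ge\max\{\alpha t_+,\alpha t_-\}$. Since $|t_\pm|\ge P/\rho$, the first assertion follows.

Put $\theta=\sigma/(4B)\le1/4$. If $\alpha\ge\sigma\theta|t_-|/2$ or $\alpha\le-\sigma\theta t_+/2$, the same inequality gives $D\ge\sigma\theta P/2$, which suffices.

Otherwise $\alpha\operatorname{sign}t\ge-\sigma|t|/2$ at both points $t=\theta t_\pm$. At these points

$$U(1,t)\ge U(1,0)\ge\Delta,\qquad U_t(1,t)\operatorname{sign}t\ge\sigma|t|/2 .$$

Hence (10) gives $U_z(1,\theta t_\pm)\ge\frac12(1-\theta)\sigma\theta t_\pm^2$. Applying (9) to $U_z(1,\cdot)$ at these two points, we obtain

$$D\ge\tfrac12(1-\theta)\sigma\theta P-\tfrac12B\theta^2P\ge\tfrac14\sigma\theta P\ge\frac{\sigma^2\Delta}{16\kappa B}.\qquad\blacksquare$$

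The second lemma carries bounds from either end of the segment $[x^*,y]$ to the other.

**Lemma 2.** *In case (i), let $0<a<1$ and $T\ge\max\{5\Delta,a^4\}$. Suppose that $U(0,\pm a)\le T$, or that $U(1,\pm a)\le T$. Then on $[0,1]\times[-wa,wa]$,*

$$|U_{tt}|\le\frac{CT}{(wa)^2},\qquad |U_{ttt}|\le\frac{CT}{(wa)^3},\qquad |U_{ztt}|\le\frac{CT}{w^3a^2}.$$

**Proof.** Taylor's formula and the equivalence of norms on cubic polynomials give the following fact. If $|g^{(4)}|\le1$ on $[-h,h]$, and $|g|\le S$ on $[0,h]$ or on $[-h,0]$, where $S\ge h^4$, then

$$|g^{(k)}|\le CS/h^k\quad\text{on }[-h,h],\qquad 0\le k\le3. \tag{11}$$

Suppose that $U(0,\pm a)\le T$; the other case is symmetric. Then $U\le T$ on the triangle with vertices $(0,\pm a)$ and $(1,0)$. This triangle contains the rectangle $[0,1-w]\times[-wa,wa]$.

For each $z$, quasiconvexity gives $U(z,t)\ge U(z,0)\ge0$ either for all $t\ge0$ or for all $t\le0$. By (11), $|U|\le S:=CT$ on the rectangle.

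Now fix $|t|\le wa$, and let $g(z)=U(z,t)$ and $\ell=4s^2w\le1/2$. By (5), $(A\ell)^s\le\varepsilon$. On any interval $I\subset[0,1]$ of length $\ell$, a Taylor polynomial $p$ of degree less than $s$ therefore satisfies

$$|g-p|\le\varepsilon,\qquad |g'-p'|\le s\varepsilon/\ell\le\varepsilon/w .$$

Markov's inequality gives

$$\max_I|p'|\le\frac{2s^2}{\ell}\max_I|p|=\frac1{2w}\max_I|p| .$$

Every point of $I$ is within $w$ of $I\cap[0,1-w]$. Hence $\max_I|p|\le S+\varepsilon+\frac12\max_I|p|$. As $\varepsilon\le T$, it follows that $|U|\le CT$ and $|U_z|\le CT/w$ on $[0,1]\times[-wa,wa]$. It remains to apply (11) to $U(z,\cdot)$ and $U_z(z,\cdot)$. ∎

**4. Proof of Theorem 4.** The constants $C$ below do not depend on $c_0$, which is chosen sufficiently small. We write $\kappa_1^+=\max\{\kappa_1,0\}$.

*Case (i).* By (8), $r^4=c_0^4w^{14}\Delta\le c_0^4w^{14}\kappa r^2$, so

$$\rho\le c_0^2w^7\sqrt\kappa . \tag{12}$$

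First take $a=\sqrt\kappa/2\ge\rho$. Both values $U(0,\pm a)$ are positive by quasiconvexity, and their sum is at most $\kappa a^2+a^4/12\le\kappa^2$. Also $5\Delta\le\kappa^2$, by (8) and (12). Lemma 2 with $T=\kappa^2$ gives

$$|U_{ttt}|\le C\sqrt\kappa/w^3,\qquad |U_{ztt}|\le C\kappa/w^3\qquad(|t|\le w\sqrt\kappa/2). \tag{13}$$

Consequently

$$|U_{tt}(z,t)-U_{tt}(z,0)|\le Cc_0^2w^4\kappa\qquad(|t|\le\rho). \tag{14}$$

Thus the first part of Lemma 1 applies. If $|\alpha|\ge\kappa\rho$, it gives $D\ge\Delta$. We may therefore assume that $|\alpha|\le\kappa\rho$.

Next take $a=c_0w^5\sqrt\kappa$, so that $\rho\le c_0w^2a$. By (8), (13) and Taylor's formula,

$$U(1,\pm a)\le5\kappa\rho^2+\kappa\rho a+\tfrac12\kappa_1a^2+C\sqrt\kappa\,w^{-3}a^3\le T:=(\kappa_1^++Cc_0w^2\kappa)a^2 .$$

This $T$ is at least $5\Delta$ and at least $a^4$. Lemma 2, now applied from the end $z=1$, gives

$$\kappa\le\frac{CT}{(wa)^2}\le\frac{C\kappa_1^+}{w^2}+Cc_0\kappa .$$

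Hence $\kappa_1\ge w^2\kappa/C$. By (13) and (14), the second part of Lemma 1 applies with $\sigma=w^2\kappa/C$ and $B=C\kappa/w^3$, for a larger $C$. It yields $D\ge cw^7\Delta$.

*Case (ii).* By (8), $\kappa\ge\Delta^{1/12}$, so $\rho\le c_0^2\kappa^5$. The function $U_{tt}$ is 1-Lipschitz in each variable. Thus $U_{tt}(0,t)\le2\kappa$ for $|t|\le\rho$, and we may again assume that $|\alpha|\le\kappa\rho$.

For $a=c_0\kappa^3$ we have

$$U(1,\pm a)\le5\kappa\rho^2+\kappa\rho a+\tfrac12\kappa_1a^2+\tfrac16a^3\le T:=(\tfrac12\kappa_1^++7c_0\kappa^3)a^2 .$$

Put $z_0=\kappa/2$. Quasiconvexity gives $U(z_0,\pm z_0a)\le T$. On the other hand, $U(z_0,0)\ge0$, and $U_{tt}(z_0,t)\ge\kappa/4$ for $|t|\le z_0a$. Taking the second difference in $t$, we get $\kappa^3a^2/16\le2T$, whence $\kappa_1\ge\kappa^3/32$.

Lemma 1 with $\sigma=\kappa^3/64$ and $B=1$ now gives $D\ge c\kappa^5\Delta\ge c\Delta^{5/12}\Delta$. ∎

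**5.** Each side of the alternative has its own method. Both methods below query only points of $G$, and both stop within the stated budget whether or not their hypothesis holds.

**Lemma 3.** *Let $0<r<1$ and $0<\Delta\le1/4$. There is a method making at most $Cr^{-2}\log\Delta^{-1}$ queries which, if (6) holds, queries a point with $f<v+\Delta$.*

The method deepens a cut by taking additional steps. A related device is used for variational inequalities in [14].

**Proof.** Put $h=r/16$, and let $J$ be the least integer with $3^{-J}<\Delta$. A round starts at a point $x\in G$. Set $y_0=x$. For $j=0,\dots,J$, obtain a normal $b_j$ at $y_j$, and let $y_{j+1}$ minimize $\langle b_j,\cdot\rangle$ on $\{u\in G:|u-x|\le h\}$.

Write $m_j(u)=\langle b_j,y_j-u\rangle$. Let $Q$ be the closed convex set of $u\in G$ satisfying

$$m_j(u)\ge\Delta\quad(j\le J),\qquad m_j(u)+m_{j+1}(u)\ge\tfrac r2|b_j-b_{j+1}|\quad(j<J).$$

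If $Q$ is empty, stop. Otherwise start the next round at the projection $x_+$ of $x$ onto $Q$. Perform at most $\lfloor h^{-2}\rfloor+1$ rounds.

Assume (6), and suppose that all queried values are at least $\Delta$. We claim that $x^*\in Q$. The first group of inequalities holds because $f<\Delta$ on the open ball of radius $\Delta$ about $x^*$. For the second, when $b_j\ne b_{j+1}$, take $d=r(b_j-b_{j+1})/|b_j-b_{j+1}|$. Then

$$\langle b_j,d\rangle=\langle b_{j+1},-d\rangle=\tfrac r2|b_j-b_{j+1}| .$$

By (6), at least one of $m_j(x^*)$ and $m_{j+1}(x^*)$ is at least this number. The claim follows.

If $u\in Q$ and $|u-x|\le h$, then $\langle b_j,y_{j+1}-u\rangle\le0$, and so

$$m_{j+1}(u)\le2h|b_{j+1}-b_j|\le\tfrac14\bigl(m_j(u)+m_{j+1}(u)\bigr).$$

This gives $m_J(u)\le3^{-J}<\Delta$, which is impossible. Therefore $|x_+-x|>h$, and

$$|x_+-x^*|^2\le|x-x^*|^2-h^2 .$$

This cannot happen more than $h^{-2}$ times. ∎

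**Lemma 4.** *Let $0<\gamma\le1$ and $0<\Delta\le1/4$, and let $x_0\in G$ satisfy $f(x_0)\le v+4\Delta$. There is a method making at most $C\gamma^{-1}\Delta^{-1/2}\log^2\frac1{\gamma\Delta}$ queries which, if (7) holds, queries a point with $f<v+\Delta$.*

This adapts the line search of [8] and the proximal approach of [9], with the fixed-step coupling of [15]. We give a proof because (7) holds only in a band of levels.

**Proof.** Put $\eta=\gamma\Delta/12$. For $y\in G$, the Hessian of $u\mapsto f(u)+|u-y|^2$ lies between $I$ and $3I$. Projected gradient descent therefore finds an $\eta^2$-minimizer $u(y)$ on $G$ with $C\log\eta^{-1}$ queries. Define

$$E(y)=f(u(y))+|u(y)-y|^2,\qquad g(y)=2(y-u(y)).$$

Comparing $u(y')$ with $u(y)$ gives

$$E(y')\le E(y)+\langle g(y),y'-y\rangle+|y'-y|^2+\eta^2. \tag{15}$$

Comparing $u=u(y)$ with $u+\eta(x^*-u)$ gives $\langle\nabla f(u)-g(y),x^*-u\rangle\ge-3\eta$. Since $\langle g(y),y-u\rangle\ge0$, it follows that

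$$\langle g(y),y-x^*\rangle\ge\langle\nabla f(u),u-x^*\rangle-3\eta. \tag{16}$$

Given $x,p\in G$, we can find $y\in[x,p]$ with

$$E(y)\le E(x),\qquad\langle g(y),p-y\rangle\ge-3\eta. \tag{17}$$

Indeed, if $E(p)\le E(x)$, take $y=p$. Otherwise bisect the segment, keeping endpoints $y,y'$ with $E(y)\le E(x)<E(y')$, until $y'-y=\delta(p-x)$ with $\eta/2<\delta\le\eta$. By (15), $\langle g(y),p-x\rangle\ge-\delta-\eta^2/\delta\ge-3\eta$, and (17) follows.

Set $p_0=x_0$, $\tau=(20\Delta)^{-1/2}$ and $K=\lceil10/(\gamma\sqrt\Delta)\rceil$. For $0\le k<K$, choose $y_k\in[x_k,p_k]$ as in (17), and put

$$g_k=g(y_k),\qquad x_{k+1}=u(y_k),\qquad p_{k+1}=\operatorname{proj}_G(p_k-\tau g_k).$$

Then

$$f(x_{k+1})+\tfrac14|g_k|^2=E(y_k)\le E(x_k)\le f(x_k)+\eta^2 .$$

As $K\eta^2\le\Delta$, we have $f(x_k)\le5\Delta$ for all $k$, and $\sum|g_k|^2\le20\Delta$.

Suppose that (7) holds and that $f(x_k)\ge\Delta$ for all $k$. Then (16) and (17) give $\langle g_k,p_k-x^*\rangle\ge\gamma\Delta/2$. Expanding $|p_{k+1}-x^*|^2\le|p_k-\tau g_k-x^*|^2$ and summing, we obtain

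$$5\sqrt\Delta\le\frac{K\gamma\Delta}2\le\frac1{2\tau}+\frac\tau2\sum|g_k|^2\le\sqrt{20\Delta},$$

a contradiction. ∎

**Proof of Theorems 1 and 2.** Every point of $G$ has $f\le v+1$. For $\Delta=4^{-1},4^{-2},\dots$, run the methods of Lemmas 3 and 4 from the best point found so far, with $r$ and $\gamma$ from Theorem 4. At least one of them reduces the error from $4\Delta$ to $\Delta$. Stop after the first stage with $\Delta\le\varepsilon$.

In case (i), both $r^{-2}$ and $\gamma^{-1}\Delta^{-1/2}$ have order $w^{-7}\Delta^{-1/2}$. In case (ii), both have order $\Delta^{-11/12}$. Summing over the stages gives the stated bounds.

If only $n=2$ is assumed, then $f(x^*+d)+f(x^*-d)\le2v+|d|^2$. So (6) always holds with $r=\sqrt\Delta$, and Lemma 3 alone suffices. ∎

**6. Proof of Theorem 3.** It remains to obtain the exponent $2/n$. We modify the resisting-oracle construction of [11]. Let $G$ be centred at 0, and put $h=C_n\varepsilon^{1/n}$. Consider a method making $K\le1/(16h^2)$ queries, with its output counted as the last query.

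For orthonormal vectors $e_1,\dots,e_K$, put $x^*=2h\sum e_j\in G$ and $\delta=h/(K+1)$, and let

$$g(x)=\mathbb E\max\Bigl\{0,\ \max_j\bigl[(K+1-j)\delta+\xi_j-\langle e_j,x\rangle\bigr]\Bigr\}.$$

Here the $\xi_j$ are independent, with a smooth density supported in $[-\delta/3,\delta/3]$. The function $g$ is smooth and convex, has bounded derivatives, and vanishes on the ball $|x-x^*|\le h$.

Take a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$, and set

$$f(x)=2\varepsilon\chi(|x-x^*|^2/h^2)+\eta g(x).$$

The sublevel sets of $f$ below $2\varepsilon$ are balls, and the others are sublevel sets of $g$. Thus $f$ is quasiconvex, and $v=0$. For $C_n$ large and $\eta>0$ small, (2) holds for every choice of the $e_j$.

When the $i$-th query $x_i$ is made, choose $e_i$ orthogonal to $x_1,\dots,x_i$ and to $e_1,\dots,e_{i-1}$. Then $|x_i-x^*|\ge2h$, and near $x_i$ the terms of $g$ with $j>i$ are smaller than the $i$-th term. So the answer depends only on $e_1,\dots,e_i$. The gradient there is nonzero and supplies the normal. Every queried value exceeds $2\varepsilon$, so the method fails. ∎

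**7.** We turn to dual problems. Let $Y\subset\mathbb R^m$ be a convex body of diameter at most 1, and let $F$ be a functional on $\Omega\times Y$. The scheme of [1] associates with it the pair

$$\varphi(x)=\min_{y\in Y}F(x,y)\to\sup_{x\in G},\qquad \psi(y)=\max_{x\in G}F(x,y)\to\inf_{y\in Y}.$$

A query at $(x,y)$ now consists of a query for $-F(\cdot,y)$ together with a normal for $F(x,\cdot)$.

**Theorem 5.** *Suppose that every $-F(\cdot,y)$ satisfies the hypotheses of Theorem 1, with the same $s$ and $A$. Suppose that every $F(x,\cdot)$ is quasiconvex and 1-Lipschitz. Then points $\bar x\in G$ and $\bar y\in Y$ with $\psi(\bar y)-\varphi(\bar x)\le4\varepsilon$ can be found with at most*

$$C\bigl(mN(\varepsilon)\log\varepsilon^{-1}+m^2\log^3\varepsilon^{-1}\bigr)$$

*queries.*

**Proof.** We use the centre-of-gravity method on a compact convex set $Z$ of dimension $k$ and diameter at most 1. At the centroid $z_i$ of the current set, cut with a normal of a 1-Lipschitz quasiconvex function $g_i$. By Grünbaum's theorem [16], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. After $\lfloor3k\ln\varepsilon^{-1}\rfloor+1$ cuts, every set $z+\varepsilon(Z-z)$ has therefore lost a point. Hence

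$$\text{for every }z\in Z\text{ there is an }i\text{ with }g_i(z)\ge g_i(z_i)-\varepsilon. \tag{18}$$

When $Z\subset G$, a normal may be orthogonal to the affine hull of $Z$. In that case $z_i$ minimizes $g_i$ on $Z$, because strict sublevel sets are open in $\Omega$. Then (18) already holds, and we stop.

First apply the method to $Y$. At the centroid $y_i$, use Theorem 1 to find $x_i$ with $F(x_i,y_i)\ge\psi(y_i)-\varepsilon$, and take $g_i=F(x_i,\cdot)$. Let $t$ be the least of the values $F(x_i,y_i)$, and let $\bar y$ be the corresponding $y_i$. Then $\psi(\bar y)\le t+\varepsilon$. By (18), $\max_iF(x_i,y)\ge t-\varepsilon$ for all $y\in Y$.

Let $X$ be the convex hull of the $x_i$. Sion's theorem [17] states that $\max\min=\min\max$ for a continuous quasiconcave–quasiconvex function on a product of compact convex sets. Thus $\max_X\varphi\ge t-\varepsilon$.

Now apply the method to $X$, whose dimension is at most $Cm\log\varepsilon^{-1}$. At its centroid $x_j'$, find $y_j'$ with $F(x_j',y_j')\le\varphi(x_j')+\varepsilon$ by running the method on $Y$, and take $g_j=-F(\cdot,y_j')$. Let $\bar x$ be the $x_j'$ with the largest value $F(x_j',y_j')$. By (18),

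$$\varphi(\bar x)\ge\max_X\varphi-2\varepsilon\ge t-3\varepsilon .$$

Counting the queries in the two phases gives the stated bound. ∎

An example is the fractional Lagrange functional of [1],

$$F(x,\mu,\lambda)=\frac{\mu(\Phi_1(x))+\lambda(\Phi(x))}{\mu(\Phi_2(x))}.$$

Suppose that $\Phi_1,\Phi$ are concave with $s\ge5$ bounded derivatives on $\Omega$, and that $\Phi_2$ is continuous and affine. Let the nonnegative multipliers range over a finite-dimensional compact convex set, with the denominator bounded below by a positive constant. After rescaling, Theorem 5 applies.

For this example an accelerated rate is also available through [2]. Theorem 5 shows that the representation as a ratio can be dispensed with: for uniformly analytic Lagrange functionals with a fixed number of bounded multipliers, quasiconcavity in $x$ and Lipschitz quasiconvexity in the multipliers already give the rate $\varepsilon^{-1/2}$ up to logarithms.

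## CITED LITERATURE

1. E. G. Gol'shtein, Dual problems of convex and fractional-convex programming in functional spaces, *Dokl. Akad. Nauk SSSR* **172** (1967).
2. W. Dinkelbach, On nonlinear fractional programming, *Management Sci.* **13** (1967), 492–498.
3. Yu. E. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Dokl. Akad. Nauk SSSR* **269** (1983), 543–547.
4. Yu. E. Nesterov, Minimization methods for nonsmooth convex and quasiconvex functions, *Ekonomika i Mat. Metody* **20** (1984), 519–531.
5. K. C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.* **90** (2001), 1–25.
6. E. Hazan, K. Y. Levy, S. Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, *NeurIPS*, 2015.
7. S. Guminov, A. Gasnikov, Accelerated methods for α-weakly-quasi-convex problems, arXiv:1710.00797.
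8. O. Hinder, A. Sidford, N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, *COLT*, 2020.
9. D. Martínez-Rubio, Smooth quasar-convex optimization with constraints, arXiv preprint, 2025.
10. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, *ICML*, 2017.
11. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
12. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992), 153–175.
13. G. Debreu, T. C. Koopmans, Additively decomposed quasiconvex functions, *Math. Program.* **24** (1982), 1–38.
14. I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
15. Z. Allen-Zhu, L. Orecchia, Linear coupling: an ultimate unification of gradient and mirror descent, *ITCS*, 2017.
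16. B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* **10** (1960), 1257–1261.
17. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
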